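# Level Set Characterization of M-convex Functions by Few Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura characterized M-convex functions by an exchange property of the level sets of all their linear perturbations. We show that a strictly weaker exchange property suffices, even if it is required only for a fixed linear space of perturbations of dimension at most six. In four or more variables, the linear spaces that work are exactly the 3-neighborly ones. In seven or more variables, dimension six is optimal. For the original exchange properties in four or more variables, we determine all sufficient sets of perturbations, and the optimal dimension is three. A version for sets proves the conjecture of Bandari and Rahmati-Asghar on polymatroidal ideals and reverse lexicographic orders.

**Keywords:** matroid, base polyhedron, M-convex function, level set, neighborly polytope.

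## 1 Result

M-convex functions are due to Murota [11, 12]. They include, up to sign, the valuated matroids of Dress and Wenzel [5]. Fix a nonempty finite set $V$. We write $\chi_w$ for the unit vector of $w\in V$, $\mathbf 1$ for the all-one vector, and $x\wedge y$ for the componentwise minimum. For $z\in\mathbf R^V$, put $\mathrm{supp}^\pm(z)=\{w\mid \pm z(w)>0\}$, $z(V)=\sum_w z(w)$ and $\|z\|=\sum_w|z(w)|$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is *M-convex* if $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty and the following holds:

**(M-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$ such that
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

A subset of $\mathbf Z^V$ is (the set of integer points of) an *integral base polyhedron* if its indicator function, with values $0$ and $+\infty$, is M-convex.

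Put $f[p](x)=f(x)+\langle p,x\rangle$ for $p\in\mathbf R^V$, and $\mathrm L(f,\alpha)=\{x\mid f(x)\le\alpha\}$ for $\alpha\in\mathbf R$. Shioura [14] considered two properties of a set $S\subseteq\mathbf Z^V$:

**(EXC)** $\forall x,y\in S$, $\forall u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$ such that $x-\chi_u+\chi_v\in S$ or $y+\chi_u-\chi_v\in S$.

**(EXC$_{\rm w}$)** $\forall x,y\in S$, $x\ne y$, $\exists u\in\mathrm{supp}^+(x-y)$, $\exists v\in\mathrm{supp}^-(x-y)$ such that $x-\chi_u+\chi_v\in S$ or $y+\chi_u-\chi_v\in S$.

**Theorem 1** ([14, Theorem 2]). *A function $f$ with $\mathrm{dom}\,f\neq\emptyset$ is M-convex if and only if $\mathrm L(f[p],\alpha)$ satisfies (EXC) for all $p\in\mathbf R^V$ and $\alpha\in\mathbf R$. The same is true with (EXC$_{\rm w}$) in place of (EXC).*

Murota and Shioura [13] developed this into the theory of quasi M-convex functions (see also [12, Section 6.14]). The characterizations there range over all $p\in\mathbf R^V$, as does Murota's characterization by minimizers [11, Theorem 4.4]. For ordinary convex functions, on the other hand, Khanh and Lassonde [9] showed that quasiconvexity under a single line of perturbations is enough, given a mild boundary condition.

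We improve Theorem 1 in two respects at once: we weaken the exchange property, and we restrict $p$ to a space whose dimension does not grow with $|V|$. The weaker property is the following *half exchange property*, in which only the decreased coordinate has to move toward $y$. We also use a local consequence of it.

**(EXC$_{\rm h}$)** $\forall x,y\in S$, $x\ne y$, $\exists u\in\mathrm{supp}^+(x-y)$, $\exists v\in V-u$ such that $x-\chi_u+\chi_v\in S$.

**(LOC)** $\forall x,y\in S$, $\|x-y\|=4$, $\exists z\in S-\{x,y\}$ such that $z\ge x\wedge y$.

Property (EXC$_{\rm h}$) is modeled on the linear quotients of Herzog and Takayama [8]. Property (LOC) is related to the exclusion of "isolated antipodes" in [3], where the third point must lie in the box spanned by $x$ and $y$.

By [14, Theorem 7], a set with (EXC$_{\rm w}$) always admits the first alternative, $x-\chi_u+\chi_v\in S$. Hence
$$\text{(EXC)}\Longrightarrow(\text{EXC}_{\rm w})\Longrightarrow(\text{EXC}_{\rm h})\Longrightarrow\text{(LOC)}.$$
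Call $x$ and $y$ *adjacent* if $y=x-\chi_u+\chi_v$ with $u\ne v$. Connectedness of a subset of $\mathbf Z^V$ refers to this adjacency. Every set with (EXC$_{\rm w}$) is connected.

**Example.** The characteristic vectors of $\{1,2\},\{2,3\},\{4,5\},\{5,6\}$ form a set with (EXC$_{\rm h}$). This set is disconnected, so it violates (EXC$_{\rm w}$). □

A linear subspace $P\subseteq\mathbf R^V$ is *3-neighborly* if, for each $T\subseteq V$ with $1\le|T|\le3$, some $p\in P$ attains its smallest component exactly on $T$. Equivalently, the columns of a matrix with row space $P$ are the distinct vertices of a polytope in which any three or fewer vertices span a face. For $V=\{1,\dots,n\}$ put
$$P_d=\{p\in\mathbf R^V\mid p(w)=c_1w+c_2w^2+\dots+c_dw^d,\ \ c_1,\dots,c_d\in\mathbf R\}.$$
The polynomials $\prod_{t\in T}(w-t)^2$ show that $P_6$ is 3-neighborly. This is the classical argument for cyclic polytopes [6].

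Our main result is the following. It needs no boundedness assumption.

**Theorem 2.** *Let $P\subseteq\mathbf R^V$ be a linear subspace.*

*(a) If $P$ is 3-neighborly, the following are equivalent for every $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,f\ne\emptyset$:*

- *(i) $f$ is M-convex.*
- *(ii) $\forall p\in P$, $\forall\alpha\in\mathbf R$, $\mathrm L(f[p],\alpha)$ satisfies (EXC$_{\rm h}$).*
- *(iii) $\mathrm{dom}\,f$ is connected, and $\forall p\in P$, $\forall\alpha\in\mathbf R$, $\mathrm L(f[p],\alpha)$ satisfies (LOC).*

*(b) If $|V|\ge4$ and $P$ is not 3-neighborly, the indicator function of some nonempty finite set satisfies (ii) and (iii) but not (i).*

For the two properties in Theorem 1, we can treat arbitrary sets of perturbations.

**Theorem 3.** *Let $|V|\ge4$. The following are equivalent for every set $P\subseteq\mathbf R^V$:*

- *(i) For each four-element $U\subseteq V$, the set $\{(p+\gamma\mathbf 1)|_U\mid p\in P,\ \gamma\in\mathbf R\}$ is dense in $\mathbf R^U$.*
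- *(ii) A function $f$ with $\mathrm{dom}\,f\ne\emptyset$ is M-convex whenever $\mathrm L(f[p],\alpha)$ satisfies (EXC$_{\rm w}$) for all $p\in P$ and $\alpha\in\mathbf R$.*
- *(iii) Statement (ii) holds with (EXC) in place of (EXC$_{\rm w}$).*

**Corollary 4.** *Let $V=\{1,\dots,n\}$ with $n\ge4$. Consider the linear subspaces $P$ such that a given exchange property of all sets $\mathrm L(f[p],\alpha)$, $p\in P$, $\alpha\in\mathbf R$, characterizes M-convexity. Their least dimension is $d=3$ for (EXC) and for (EXC$_{\rm w}$), and $d=\min\{6,n-1\}$ for (EXC$_{\rm h}$). In each case $P_d$ attains it.*

A local failure of (M-EXC) can involve four elements of $V$, while a 3-neighborly space need not isolate more than three. The main step, Lemma 10, overcomes this by passing from a given failure to another one that $P$ detects. The version for sets and the conjecture of [1] are treated in Remarks 1 and 2.

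## 2 Proof of Theorem 2

We begin with the local form of M-convexity. Write $ij=\chi_i+\chi_j$, allowing $i=j$. Let $x,y\in\mathrm{dom}\,f$ satisfy $x(V)=y(V)$ and $\|x-y\|=4$. Then $x=a+ij$ and $y=a+kl$, where $a=x\wedge y$ and $\{i,j\}\cap\{k,l\}=\emptyset$. The *cross points* of $\{x,y\}$ are $a+ik$, $a+il$, $a+jk$ and $a+jl$. We call $\{x,y\}$ a *bad pair* if
$$f(x)+f(y)<\min\{f(a+ik)+f(a+jl),\ f(a+il)+f(a+jk)\}.\tag{1}$$
The functions $f$ and $f[p]$ have the same bad pairs, and an M-convex function has none.

**Theorem 5.** *If $\mathrm{dom}\,f$ is nonempty and connected and $f$ has no bad pair, then $f$ is M-convex.*

*Proof.* With "satisfies (EXC$_{\rm w}$)" in place of "connected", this is [14, Theorem 3]. The Appendix reduces our statement to that one by a path argument of the kind used by Maurer [10]. ∎

The next lemma condenses the choice of perturbations made in [14, Section 2].

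**Lemma 6.** *For each bad pair $\{x,y\}$ there is $q\in\mathbf R^V$ such that $f[q](x)=f[q](y)<f[q](z)$ for every cross point $z$.*

*Proof.* We may replace infinite values at cross points by finite values large enough to preserve (1). Consider the following linear equations in $q$:
$$f[q](x)=f[q](y),\quad f[q](a+ik)=f[q](a+jl),\quad f[q](a+il)=f[q](a+jk).$$
If $i=j$ or $k=l$, the last two coincide, and if both hold, they are trivial. After repeated and trivial equations are deleted, the coefficient vectors are nonzero and pairwise orthogonal. So a solution exists, and (1) gives the strict inequalities. ∎

**Lemma 7.** *For $x,y\in\mathrm{dom}\,f$, consider the finite set*
$$D=\{z\in\mathrm{dom}\,f\mid z\ge x\wedge y,\ z(V)\le\max\{x(V),y(V)\}\}.$$
*Suppose that, for some $p$, all level sets of $f[p]$ satisfy (EXC$_{\rm h}$) and $f[p]$ takes different values at any two adjacent points of $D$. Then $D$ is connected.*

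*Proof.* Otherwise let $x'$ and $y'$ minimize $f[p]$ on two different components, with $f[p](x')\ge f[p](y')$. Apply (EXC$_{\rm h}$) to $x',y'$ at the level $f[p](x')$. We get $x''=x'-\chi_u+\chi_v$ with $x'(u)>y'(u)$ and $f[p](x'')\le f[p](x')$. The first inequality gives $x''\in D$, so the second is strict. This contradicts the choice of $x'$. ∎

A vector is *generic* if its components are distinct. A *type* is a pair $(k,J)$ with $k\in V$, $J\subseteq V-k$ and $1\le|J|\le2$. A generic vector *has type $(k,J)$* if its smallest component is at $k$ and its next $|J|$ smallest components are on $J$.

Put $\hat P=P+\mathbf R\mathbf 1$. Thus $P$ is 3-neighborly if and only if, for $1\le|T|\le3$, there is $h_T\in\hat P$ that is zero on $T$ and positive elsewhere. Part (a) of the next lemma is the standard dual description of neighborliness (cf. [4, 6]).

**Lemma 8.** *(a) $P$ is 3-neighborly if and only if each nonzero $z\in\hat P^\perp$ has at least four positive components.*

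*(b) If $P$ is 3-neighborly and $U\subseteq V$ has at most seven elements, every vector in $\mathbf R^U$ extends to a member of $\hat P$.*

*(c) If $P$ is 3-neighborly, generic vectors are dense in $\hat P$, and $\hat P$ contains a vector of each type.*

*Proof.* (a) A nonzero $z\in\hat P^\perp$ has components of both signs, since $z(V)=0$. If $T=\mathrm{supp}^+(z)$ has at most three elements, $h_T$ cannot exist, as it would give $\langle h_T,z\rangle<0$. Conversely, if $h_T$ does not exist, Motzkin's theorem of the alternative gives a nonzero $z\in\hat P^\perp$ that is nonpositive outside $T$.

(b) Otherwise some nonzero $z\in\hat P^\perp$ vanishes outside $U$. By (a), applied to $z$ and $-z$, it has at least eight nonzero components, which is impossible.

(c) By (b), no equation $p(u)=p(v)$ with $u\ne v$ holds on all of $\hat P$, so generic vectors are dense. Take $c\in\hat P$ with $c(k)=-1$ and $c=0$ on $J$. For large $t$, any generic vector close to $c+t\,h_{J+k}$ has type $(k,J)$. ∎

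We now study functions on $E=\{ij\mid i,j\in V\}$. Regard the members of $E$ as edges, loops included, on the vertex set $V$. Two distinct edges are adjacent exactly when they share an end. Otherwise they are *disjoint*, and their distance is 4.

A *defect* of $G\subseteq E$ is a pair $(ij,k)$ such that $ij\in G$, the vertex $k\notin\{i,j\}$ is an end of some edge of $G$, and $ik,jk\notin G$. An edge $x\in G$ is a *strict local minimizer* of $c\in\mathbf R^V$ on $G$ if $\langle c,x\rangle<\langle c,e\rangle$ for all $e\in G$ adjacent to $x$.

**Lemma 9.** *If $G$ has a defect, there is a type such that every vector of that type has two disjoint strict local minimizers on $G$.*

*Proof.* Let $(ij,k)$ be a defect. If $ii\in G$, then $(ii,k)$ is also a defect, and likewise for $jj$. So we may assume that $ij$ is the only edge of $G$ with both ends in $J=\{i,j\}$. Let $c$ have type $(k,J)$.

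Each edge of $G$ adjacent to $ij$ is $iw$ or $jw$ with $w\notin J+k$. Thus $ij$ is a strict local minimizer.

Next choose $kl\in G$ with $c(l)$ least. Since $ik,jk\notin G$, this edge is disjoint from $ij$. An adjacent edge of $G$ is either $kw$ with $w\ne l$, where $c(w)>c(l)$, or $wl$ with $w\ne k$, where $c(w)>c(k)$. Thus $kl$ is a strict local minimizer too. ∎

Let $g$ be a function with $\emptyset\ne\mathrm{dom}\,g\subseteq E$, and let $G_p$ be the set of minimizers of $g[p]$. Defects and bad pairs are related as follows.

**(A)** *If $(ij,k)$ is a defect of $G_p$ and $kl\in G_p$, then $\{ij,kl\}$ is a bad pair.* Indeed, $l\notin\{i,j\}$, and each sum on the right of (1), written for $g[p]$, has a term above the minimum.

**(B)** *If $G_p$ contains a bad pair $\{ij,kl\}$, then $G_p$ has a defect.* Indeed, arrange the cross points in a $2\times2$ table with rows $i,j$ and columns $k,l$. By (1), each diagonal has an entry outside $G_p$. These two entries fill a row or a column, which gives a defect.

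**Lemma 10.** *If $P$ is 3-neighborly and $g$ has a bad pair, then for some $p\in P$ the set $G_p$ consists of exactly two edges, and they are disjoint.*

*Proof.* Adding a multiple of $\mathbf 1$ to $p$ does not change $G_p$, so it suffices to find $p$ in $\hat P$. Put
$$W=\{p\in\mathbf R^V\mid G_p\text{ contains a bad pair}\}.$$
This is a finite union of closed polyhedra, one for each bad pair.

**Claim 1:** $W\ne\emptyset$.

Choose a bad pair $\{ij,kl\}$ for which $U=\{i,j,k,l\}$ has the fewest elements. Take $q$ from Lemma 6, and put $\beta=g[q](ij)=g[q](kl)$. If $i\ne j$ and $ii\in\mathrm{dom}\,g$, then $\{ii,kl\}$ is not bad, so
$$g[q](ii)+\beta\ge g[q](ik)+g[q](il)>2\beta.$$
The same argument applies to $jj$, and to $kk$ and $ll$ if $k\ne l$. Hence $g[q]$ exceeds $\beta$ on every edge with both ends in $U$, except $ij$ and $kl$. Making $q$ large outside $U$ gives $G_q=\{ij,kl\}$. [End of Claim 1]

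**Claim 2:** $W\cap\hat P\ne\emptyset$.

Let $\pi$ be the orthogonal projection onto $\hat P^\perp$, and let $|\cdot|$ be the Euclidean norm. The set $\pi(W)$ is a nonempty finite union of closed polyhedra. So we can choose $p\in W$ with $|\pi(p)|$ least. Put $z=\pi(p)$ and suppose that $z\ne0$. For $w\in V$ we have
$$|\pi(p+t\chi_w)|^2=|z|^2+2t\,z(w)+t^2|\pi(\chi_w)|^2.\tag{2}$$

Consider any bad pair in $G_p$. If $w$ is an end of neither of its edges, both edges remain minimizers for $p+t\chi_w$ with $t\ge0$. Then (2) gives $z(w)\ge0$. But $z$ has at least four negative components, by Lemma 8(a) applied to $-z$. Therefore
$$\text{the set of ends of every bad pair in }G_p\text{ is exactly }\mathrm{supp}^-(z).\tag{3}$$

Now fix $w$ with $z(w)>0$. It is an end of some edge of $G_p$. Otherwise $G_{p-t\chi_w}=G_p$ for small $t>0$, and (2) contradicts the choice of $p$.

By (B), $G_p$ has a defect $(ij,k)$. By (A) and (3), $w$ occurs in no defect of $G_p$, and $kw\notin G_p$. In particular $w\notin\{i,j,k\}$ and $(ij,w)$ is not a defect, so we may assume $iw\in G_p$. As $ik,wk\notin G_p$, the pair $(iw,k)$ is a defect in which $w$ occurs. This is a contradiction. Hence $z=0$, that is, $p\in\hat P$. [End of Claim 2]

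For an edge $x$, call a set $H$ *$x$-isolating* if $H=G_p$ for some $p\in\hat P$, $x\in H$, $|H|\ge2$, and all other edges of $H$ are disjoint from $x$.

**Claim 3:** Let $p,c\in\hat P$. Let $x$ be a strict local minimizer of $c$ on $G_p$, and let $y\in G_p-\{x\}$ satisfy $\langle c,y\rangle\le\langle c,x\rangle$. Then $G_p$ contains an $x$-isolating set $H$. If $\langle c,y\rangle<\langle c,x\rangle$, we can require that $\langle c,e\rangle<\langle c,x\rangle$ for all $e\in H-\{x\}$.

Let $T$ be the set of ends of $x$, and put $c_t=c+t\,h_T$. As $t$ increases, $\langle c_t,e\rangle$ is nondecreasing for every edge $e$. It is constant for $e=x$, and has positive slope if $e$ is disjoint from $x$. So there is a least $t\ge0$ for which $x$ minimizes $\langle c_t,\cdot\rangle$ on $G_p$. Let $H$ be the set of minimizers for this $t$.

We have $H=G_{p+\varepsilon c_t}$ for small $\varepsilon>0$, and no edge of $H$ is adjacent to $x$. Moreover $|H|\ge2$: if $t=0$ then $y\in H$, and if $t>0$ this follows from the minimality of $t$. Finally, $\langle c,y\rangle<\langle c,x\rangle$ forces $t>0$, and then $\langle c,e\rangle<\langle c_t,e\rangle=\langle c,x\rangle$ for $e\in H-\{x\}$. [End of Claim 3]

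Take $p\in W\cap\hat P$. By (B), Lemma 9 and Lemma 8(c), some $c\in\hat P$ has two strict local minimizers $x,y$ on $G_p$. Name them so that $\langle c,y\rangle\le\langle c,x\rangle$. By Claim 3 an $x$-isolating set exists. Let $H$ be a smallest one.

Suppose that $H-\{x\}$ contains distinct edges $e$ and $e'$. By Lemma 8(b), we can choose $c'\in\hat P$ equal to $e'-e$ on the ends of $e$ and $e'$, and equal to $\langle e'-e,e'\rangle/2$ on the ends of $x$. Then
$$\langle c',e\rangle<\langle c',e'\rangle=\langle c',x\rangle.$$
Since $x$ has no adjacent edge in $H$, Claim 3 applies to $H$ and $c'$. It gives an $x$-isolating subset of $H$ that omits $e'$, a contradiction. Hence $|H|=2$. ∎

We turn to part (a) of Theorem 2.

**(i) $\Longrightarrow$ (ii):** This follows from Theorem 1, since (EXC$_{\rm w}$) implies (EXC$_{\rm h}$).

**(ii) $\Longrightarrow$ (iii):** Only connectedness needs proof. By Lemma 8(c), $P$ contains a generic vector $p_0$. Given $x,y\in\mathrm{dom}\,f$, form the finite set $D$ of Lemma 7. For all but finitely many $t$, the function $f[tp_0]$ takes different values at adjacent points of $D$. Thus $x$ and $y$ are joined by a path in $D$.

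**(iii) $\Longrightarrow$ (i):** Since $\mathrm{dom}\,f$ is connected, $z(V)$ is constant on it. By Theorem 5, it suffices to exclude a bad pair $\{x,y\}$. Given one, put $a=x\wedge y$. Define $g(e)=f(a+e)$ for $e\in E$, and $g=+\infty$ elsewhere. Then $g$ has a bad pair, so Lemma 10 gives $p\in P$ with $G_p=\{e,e'\}$, where $e$ and $e'$ are disjoint.

The points $a+e$ and $a+e'$ are at distance 4, and their componentwise minimum is $a$. Every $z\in\mathrm{dom}\,f$ with $z\ge a$ lies in $a+E$. Hence $a+e$ and $a+e'$ are the only points $z\ge a$ of $\mathrm L(f[p],f[p](a+e))$. This contradicts (LOC).

**Part (b):** For a type $(k,J)$, write $J=\{i,j\}$, allowing $i=j$. The set $R=V-(J+k)$ is nonempty because $|V|\ge4$. Let $f$ be the indicator function of the connected set
$$G(k,J)=\{ij\}\cup\{uw\mid w\in R,\ u\in V-w\}.$$
The pairs $\{ij,kl\}$ with $l\in R$ are bad, so $f$ is not M-convex. There are no other bad pairs. Indeed, any other two disjoint edges have at least two ends in $R$, and they can be re-paired into two cross points that each have an end in $R$.

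**Claim 4:** If $S=\mathrm L(f[p],\alpha)$ violates (EXC$_{\rm h}$), then
$$p(k)<p(u)<p(w)\qquad(u\in J,\ w\in R).\tag{4}$$

Let the violation occur at $(x,y)$. These edges are disjoint, since otherwise $x$ could move to $y$. So $\mathrm{supp}^+(x-y)$ is the set of ends of $x$, and no edge adjacent to $x$ lies in $S$. In particular, $S$ contains no cross point. Thus $\{x,y\}$ is bad, and it equals $\{ij,kl\}$ for some $l\in R$.

Comparing $il,jl\notin S$ with $ij,kl\in S$ gives (4) for $w=l$. Now let $w\in R-l$. If $x=ij$, then $iw,jw\notin S$, so $p(w)>\max\{p(i),p(j)\}$. If $x=kl$, then $kw\notin S$, so $p(w)>p(l)$. [End of Claim 4]

Suppose that $P$ is not 3-neighborly. Lemma 8(a) gives a nonzero $z\in\hat P^\perp$ for which $T=\mathrm{supp}^+(z)$ has one, two or three elements. Choose $k\in T$. Put $J=T-k$ if $|T|\ge2$, and otherwise let $J$ be any singleton in $V-k$.

Under (4), every component of $p$ on $T$ is smaller than every component outside $T$. Since $z(V)=0$, this gives $\langle p,z\rangle<0$. Hence no $p\in P$ satisfies (4). By Claim 4, $f$ satisfies (ii), and since its domain is connected, it also satisfies (iii). ∎

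## 3 Proofs of Theorem 3 and Corollary 4

We prove Theorem 3 first.

**(i) $\Longrightarrow$ (ii):** The set $P$ is nonempty. For $p\in P$, any two points of $\mathrm{dom}\,f$ lie in a common level set of $f[p]$. Hence $\mathrm{dom}\,f$ is connected.

Suppose that $\{x,y\}$ is a bad pair, and let $U$ be a four-element set containing the support of $x-y$. Consider the condition
$$\max\{f[p](x),f[p](y)\}<f[p](z)\quad\text{for all cross points }z.$$
It is open in $p$, and it depends only on $p|_U$ modulo constant vectors. By Lemma 6 some vector satisfies it, so by (i) some $p\in P$ does. The level set of $f[p]$ at the value of the left-hand side then violates (EXC$_{\rm w}$). So there is no bad pair, and Theorem 5 applies.

**(ii) $\Longrightarrow$ (iii):** This holds because (EXC) implies (EXC$_{\rm w}$).

**(iii) $\Longrightarrow$ (i):** Suppose that density fails for $U=\{i,j,k,l\}$. Then there are $q\in\mathbf R^U$ and $\varepsilon>0$ such that, for every $p\in P$, two components of $p|_U-q$ differ by at least $2\varepsilon$. For distinct $u,v\in U$, put
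$$f(uv)=\begin{cases}-q(u)-q(v)-\varepsilon&(uv\in\{ij,kl\}),\\ -q(u)-q(v)&(\text{otherwise}),\end{cases}$$
and let $f=+\infty$ elsewhere. The pair $\{ij,kl\}$ is bad, so $f$ is not M-convex.

Every other pair of points of $\mathrm{dom}\,f$ satisfies the requirement of (M-EXC), and hence that of (EXC) in any level set containing it. So if $\mathrm L(f[p],\alpha)$ violates (EXC), it contains $ij$ and $kl$ but none of their cross points. With $r=p|_U-q$, this gives
$$r(u)+r(v)>\max\{r(i)+r(j),\ r(k)+r(l)\}-\varepsilon\qquad(u\in\{i,j\},\ v\in\{k,l\}).$$
Thus $|r(u)-r(v)|<\varepsilon$ for all such $u,v$. Any two components of $r$ therefore differ by less than $2\varepsilon$, so $p\notin P$. Hence $f$ contradicts (iii). ∎

*Proof of Corollary 4.* A subspace $P$ satisfies Theorem 3(i) exactly when $\hat P$ projects onto $\mathbf R^U$ for all four-element sets $U$. This forces $\dim P\ge3$, and it holds for $P_3$ by interpolation.

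For (EXC$_{\rm h}$), Theorem 2 and Lemma 8(b) give $\dim P\ge\min\{7,n\}-1$. The space $P_6$ is 3-neighborly, and so is $P_{n-1}$, since $P_{n-1}+\mathbf R\mathbf 1=\mathbf R^V$. ∎

**Remark 1.** For sets, [14, Corollary 6] uses (EXC$_{\rm w}$) and the vectors in $\{0,\pm1\}^V$. With (EXC$_{\rm h}$), the sufficient families of generic vectors can be described exactly.

**Theorem 11.** *Let $|V|\ge2$, and let $P$ be a set of generic vectors containing a vector of each type. Then a nonempty $B\subseteq\mathbf Z^V$ is an integral base polyhedron if and only if $\{x\in B\mid\langle p,x\rangle\le\alpha\}$ satisfies (EXC$_{\rm h}$) for all $p\in P$ and $\alpha\in\mathbf R$. If $|V|\ge4$, this equivalence fails for every set of generic vectors that misses a type.*

*Proof.* The "only if" part follows from Theorem 1. For the "if" part, let $f$ be the indicator function of $B$. Lemma 7, with any $p\in P$, shows that $B$ is connected.

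Suppose that $\{x,y\}$ is a bad pair, and put $a=x\wedge y$. By (B), applied to its indicator function, the set $G=\{e\in E\mid a+e\in B\}$ has a defect. By Lemma 9, some $p\in P$ has disjoint strict local minimizers $e,e'$ on $G$, say with $\langle p,e'\rangle\le\langle p,e\rangle$. Then (EXC$_{\rm h}$) fails for $(a+e,a+e')$ at the level $\langle p,a+e\rangle$. So there is no bad pair, and Theorem 5 applies.

If $|V|\ge4$ and the type $(k,J)$ is missing, then $G(k,J)$ is a counterexample by Claim 4. ∎

For $|V|=n\ge4$, the smallest such family has exactly $3\binom n3$ vectors. This is the number of types with $|J|=2$, and each generic vector has just one of them. The types with $|J|=1$ need no further vectors: for each $k$, order the pairs in $V-k$ so that every element comes first in at least one pair. □

**Remark 2.** Let $I\subseteq K[X_1,\dots,X_n]$, with $K$ a field, be a nonzero monomial ideal generated in one degree. It is *polymatroidal* if the exponent vectors of its minimal generators form an integral base polyhedron. It has *linear quotients* for a monomial order if, with the minimal generators listed as $m_1>\dots>m_s$, each ideal $(m_1,\dots,m_{t-1}):m_t$ is generated by variables.

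Polymatroidal ideals have linear quotients for the reverse lexicographic order induced by any ordering of the variables [8]. Bandari and Rahmati-Asghar [1] conjectured the converse, and proved the corresponding equivalence for lexicographic orders. For related results on shellings of matroids, see [2, 7]. Theorem 11 proves the conjecture, and with fewer orderings.

**Corollary 12.** *Let $n\ge2$, and let $I$ be a nonzero monomial ideal generated in one degree. Suppose that for each type $(k,J)$ there is an ordering of the variables, with $X_k$ smallest and the $X_j$ ($j\in J$) next smallest, such that $I$ has linear quotients for the induced reverse lexicographic order. Then $I$ is polymatroidal. In particular, this holds if $I$ has linear quotients for every reverse lexicographic order.*

*Proof.* Let $B$ consist of the negatives of the exponent vectors of the minimal generators. Fix one of the given orderings, and relabel so that $X_1>\dots>X_n$. Put $p(w)=-N^w$ with $N$ large. Then $p$ has the corresponding type, and the list $m_1>\dots>m_s$ orders $B$ by increasing $\langle p,\cdot\rangle$. Linear quotients mean that, whenever $y$ precedes $x$, some point $x-\chi_u+\chi_v\in B$ with $u\in\mathrm{supp}^+(x-y)$ precedes $x$.

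Let $S$ be an initial segment of $B$, let $x,y\in S$ be distinct, and put $D=\{z\in S\mid z\ge x\wedge y\}$. Comparing each later point of $D$ with the first one shows that it is adjacent to an earlier point of $D$. So $D$ is connected, and $x$ has a neighbor $x-\chi_u+\chi_v\in D$. This forces $x(u)>y(u)$. Hence $S$ satisfies (EXC$_{\rm h}$). By Theorem 11, $B$ is an integral base polyhedron, and so is $-B$. ∎

**Remark 3.** The requirement $u\in\mathrm{supp}^+(x-y)$ in (EXC$_{\rm h}$) cannot be relaxed to "$u\in\mathrm{supp}^+(x-y)$ or $v\in\mathrm{supp}^-(x-y)$". This is so even if $P=\mathbf R^V$ and all level sets are also assumed connected.

To see this, let $V=\{1,2,3\}$, and let $f$ be the indicator function of the hexagon $\{\chi_i-\chi_j\mid i\ne j\}$. Opposite vertices form a bad pair, so $f$ is not M-convex. Every nonempty level set of $f[p]$ consists of consecutive vertices, so it is connected. Let $x$ and $y$ be distinct points of such a level set. If they are adjacent, move $x$ to $y$. Otherwise $\|x-y\|=4$, which is the diameter of the hexagon. A move from $x$ to a neighbor in the level set then does not increase the distance to $y$, so it meets the relaxed requirement. □

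## Appendix: Proof of Theorem 5

By [14, Theorem 3], it suffices to show that $\mathrm{dom}\,f$ satisfies (EXC$_{\rm w}$). Let $x,y\in\mathrm{dom}\,f$ be distinct. For a shortest path $x=x_0,x_1,\dots,x_m=y$ in $\mathrm{dom}\,f$, write $d_s=x_s-x_{s-1}$.

**Claim:** Every coordinate is monotone along every such path.

Otherwise choose a shortest path, $w\in V$ and $s<t$ with $d_s(w)d_t(w)<0$, so that $t-s$ is as small as possible. Two consecutive steps of a shortest path never have opposite signs in a coordinate, since their sum would then be zero or a single step. Hence $t>s+1$ and $\|x_{s+1}-x_{s-1}\|=4$. Also, $(d_s+d_{s+1})(w)$ has the sign of $d_s(w)$.

The pair $\{x_{s-1},x_{s+1}\}$ is not bad. So $d_s+d_{s+1}=b+b'$, where $b$ and $b'$ are differences of two distinct unit vectors and $x_{s-1}+b,\ x_{s-1}+b'\in\mathrm{dom}\,f$. We may assume that $b'(w)$ has the sign of $d_s(w)$. Replacing $x_s$ by $x_{s-1}+b$ gives a shortest path whose steps $s+1$ and $t$ have opposite signs at $w$. This contradicts the minimality of $t-s$. [End of Claim]

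By the Claim, the first step $d_1=\chi_v-\chi_u$ has $u\in\mathrm{supp}^+(x-y)$ and $v\in\mathrm{supp}^-(x-y)$. Since $x_1\in\mathrm{dom}\,f$, property (EXC$_{\rm w}$) holds. ∎
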